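\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{ON THE MICHEL CONDITION FOR LIMITING SOLUTIONS:\\ A FINITE-DIMENSIONAL PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an infinite horizon Bolza problem with a free right end and an exponential discount. The data are autonomous and continuously differentiable in the state, and they obey the usual growth and summability conditions. For a uniformly overtaking optimal process with convergent payoff, Khlopin proved that the Pontryagin maximum principle has a limiting solution satisfying the Michel condition. He also expressed its co-state and Hamiltonian through limiting gradients of the payoff at infinity.

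We give a short proof of the whole theorem, including the abnormal case. It rests on minimizing smooth functions of finitely many variables. It uses neither Ekeland's principle nor a metric on the controls, and it does not presuppose any maximum principle.
\end{abstract}

\section*{Introduction}

On an infinite horizon, the Pontryagin maximum principle (PMP) remains necessary for optimality, but it comes without a terminal condition \cite{Halkin}. For autonomous dynamics and the payoff $\int_0^\infty e^{-rt}f_0(x,u)\,dt$, Michel \cite{Michel} supplied one scalar condition: the maximized Hamiltonian tends to zero or, in integral form,
\[
 -H^*[T]=\lambda^* r\int_T^\infty e^{-rt}f_0(x^*(t),u^*(t))\,dt .
\]
Another way to select a co-state is to require it to be a limit of co-states that vanish at more and more distant times. Such \emph{limiting solutions} go back to Seierstad \cite{Seierstad}. They were studied by Khlopin \cite{K13,KOpt} in connection with the formula of Aseev and Kryazhimskii \cite{AK}.

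Khlopin \cite[Theorem~3]{K} proved that a single solution of the PMP meets both requirements, provided the process is uniformly overtaking optimal and its payoff converges. That proof equips the controls with a special complete metric, whose construction and three supporting lemmas come from \cite{KOpt}. It applies Ekeland's principle to time-reparametrized problems and writes Clarke's nonsmooth maximum principle for the perturbed problems. It then passes to the limit in controls, trajectories and co-states, and finally replaces the perturbed extremals by arcs generated by the optimal control.

Non-exponential discounting was later considered in \cite{K16}. For weaker notions of optimality, conditions in terms of limiting gradients were obtained in \cite{K17}, where the gradients of the payoff are assumed bounded, and in \cite{K19}. These two papers combine theorems on the stability of subdifferentials with a finite-horizon maximum principle or with a reduction to finite-dimensional problems. Their main theorems do not include the Michel condition.

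In this paper we prove the theorem of \cite{K} directly. First we adjoin to the state the payoff measured in current value. The resulting system is autonomous, and the Michel condition says just that its Hamiltonian is zero. Next we vary the optimal control by changing its speed on finitely many intervals and inserting finitely many constant pieces. The payoff is a smooth function of the speeds and durations, and we minimize it with a quadratic penalty. Since the tail of the control is only shifted in time, Fermat's rule involves precisely the gradients that define a limiting solution. The maximum condition, the Michel condition and the limiting conditions therefore all come from one finite-dimensional inclusion.

The separate devices are known. Our variations are the piecewise constant $v$-change of time of Dubovitskii and Milyutin \cite{DM}, and the use of the finite intersection property is also theirs; see Dmitruk and Osmolovskii \cite{DO14,DO18}. It is noted in \cite[Remark~4]{DO14} that insertions are smooth even when the control is only measurable. A change of time underlies \cite{Michel} as well. Carrying an endpoint back to time zero with the optimal control is the backtracking of \cite{KOpt,K}. The quadratic penalty is familiar from McShane's proof of the multiplier rule \cite{McShane}, and Lemma~\ref{lem:pen} is an elementary relative of the results on limits of subgradients in \cite{LT}. Our contribution is to combine these devices so that no infinite-dimensional optimization is needed.

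Sections~\ref{sec:problem} and~\ref{sec:lim} contain the hypotheses and definitions, and Section~\ref{sec:main} states the theorem. Two lemmas are proved in Section~\ref{sec:lemmas}, and the theorem is deduced from them in Section~\ref{sec:proof}.

\section{Problem statement and definitions}\label{sec:problem}

Let $\T\triangleq[0,\infty)$, $\X\triangleq\R^m$ and $r\in\R$. Gradients, normals and co-states are row vectors, and $D$ denotes the Jacobian matrix. We study the problem
\begin{equation}\label{problem}
\begin{gathered}
 \text{minimize}\quad l(x(0))+\int_0^\infty e^{-rt}f_0(x,u)\,dt\\
 \text{subject to}\quad \dot x=f(x,u),\quad u\in U,\quad x(0)\in\cC .
\end{gathered}
\end{equation}
Here $U$ is a Borel set in a Euclidean space. The class $\cU$ of admissible controls consists of the measurable, locally bounded functions on $\T$ with values in $U$ almost everywhere. The hypotheses are as follows.
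\begin{itemize}
\item[(A1)] The set $\cC\subset\X$ is closed, and $l$ is locally Lipschitz.
\item[(A2)] The maps $f$ and $f_0$ are Borel in $u$ and of class $C^1$ in $x$.
\item[(A3)] For each $u\in\cU$ there is a locally summable $L$ such that $\|f(x,u(t))\|\le L(t)(1+\|x\|)$.
\item[(A4)] For each $u\in\cU$ and each compact $K\subset\X$, the values of $f_0$, $\partial f/\partial x$ and $\partial f_0/\partial x$ at $(x,u(t))$, $x\in K$, are bounded by a locally summable function of $t$.
\end{itemize}

\begin{remark}
Conditions (A1)--(A3) are listed in \cite[Section~1]{K}. Condition (A4) is the Carath\'eodory convention that gives meaning to the payoff and the adjoint equation. In \cite{K} it is the integral boundedness required in Section~4 and used for the state--adjoint system in Section~5.1. Our proof needs it only for the optimal control and for constant controls, where it is automatic. Two further hypotheses of \cite{K} will not be needed: the lower semicontinuity of $f_0$ in $u$ and the Lipschitz continuity of the derivatives.
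\end{remark}

Let $x(b,u;\cdot)$ be the trajectory generated by $u\in\cU$ from $x(0)=b$, and put
\begin{gather*}
 J(b,u;T)\triangleq\int_0^T e^{-rt}f_0(x(b,u;t),u(t))\,dt,\\
 V(T)\triangleq\inf_{b\in\cC,\ u\in\cU}\big[l(b)+J(b,u;T)\big].
\end{gather*}

\begin{definition}
Let $b_*\in\cC$, $u^*\in\cU$ and $x^*=x(b_*,u^*;\cdot)$. The process $(x^*,u^*)$ is \emph{uniformly overtaking optimal} if
\[
 \limsup_{T\to\infty}\big[l(b_*)+J(b_*,u^*;T)-V(T)\big]\le0 .
\]
\end{definition}

We fix such a process and suppose that its payoff converges:
\begin{equation}\label{conv}
 J_{**}\triangleq\lim_{T\to\infty}J(b_*,u^*;T)\in\R .
\end{equation}
The bracket in the definition is nonnegative, so
\begin{equation}\label{value}
 V(T)\to V_*\triangleq l(b_*)+J_{**}\qquad\text{as }T\to\infty .
\end{equation}
Optimality will be used only through \eqref{value}.

For $0\le T\le\theta$, $b\in\X$ and $s\in\R$, let $x(\cdot)$ be the trajectory generated by $u^*$ with $x(T)=b$, and set
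\[
 \bar J^T(b;\theta)\triangleq\int_T^\theta e^{-rt}f_0(x(t),u^*(t))\,dt,\qquad
 J^T(b,s;\theta)\triangleq e^{-rs}\bar J^T(b;\theta).
\]
We also write $I(b;\theta)\triangleq\nabla_b\bar J^0(b;\theta)$.

Fix an unboundedly increasing sequence $\tau=(\tau_n)$ of positive numbers. For a family of $C^1$ functions $g(\cdot\,;\theta)$ and $\lambda\in\{0,1\}$, the \emph{limiting subdifferential at infinity} $\partial_L^\lambda g(b;\infty_\tau)$ is the set of all limits
\[
 \lim_{k\to\infty}\lambda_k\nabla g(b_k;\tau_{n_k}),\qquad
 \text{where } b_k\to b,\quad n_k\to\infty,\quad 0<\lambda_k\to\lambda .
\]
In \cite{K} this set is defined with proximal subgradients. The result is the same, because a $C^1$ function has proximal subgradients on a dense set and they equal its gradient.

We use two kinds of textbook facts. The first is differentiable dependence \cite[Section~2.5]{ATF}. Suppose the right-hand side of a differential equation is measurable in $t$ and $C^1$ in the state and parameters. Suppose also that it and its derivative have summable majorants on compact sets. Then the solution is a $C^1$ function of the initial point and the parameters, and its derivatives solve the linearized equation.

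The second kind concerns the limiting normal cone $N_L^Q$ of a closed set $Q\subset\R^d$ and the limiting subdifferential $\partial_L$.
\begin{itemize}
\item[(N1)] If a $C^1$ function $F$ has a local minimum on $Q$ at $q$, then $-\nabla F(q)\in N_L^Q(q)$ \cite[6.12]{RW}.
\item[(N2)] The map $Q\ni q\mapsto N_L^Q(q)$ has closed graph. The normal cone to a product is the product of the normal cones \cite[6.6, 6.41]{RW}.
\item[(N3)] Under (A1), if $(\psi,-\lambda)$ is a limiting normal to $\{(b,w)\mid b\in\cC,\ w\ge l(b)\}$ at $(b_*,l(b_*))$, then $\psi\in\lambda\partial_Ll(b_*)+N_L^{\cC}(b_*)$ \cite[8.9, 9.13, 10.9]{RW}.
\end{itemize}

\section{Limiting solutions of the maximum principle}\label{sec:lim}

Put $H(x,u,\psi,\lambda,t)\triangleq\psi f(x,u)-\lambda e^{-rt}f_0(x,u)$. For the control $u^*$ and a constant $\lambda\ge0$, the relations of the PMP are, for almost all $t$,
\begin{subequations}\label{pmp}
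\begin{align}
 \dot x(t)&=f(x(t),u^*(t)),\label{state}\\
 -\dot\psi(t)&=\frac{\partial H}{\partial x}(x(t),u^*(t),\psi(t),\lambda,t),\label{adj}\\
 H(x(t),u^*(t),\psi(t),\lambda,t)&=\sup_{u\in U}H(x(t),u,\psi(t),\lambda,t).\label{max}
\end{align}
\end{subequations}

\begin{definition}\label{def:lim}
Let $(x^*,\psi^*,\lambda^*)$ satisfy \eqref{pmp}, with $(\psi^*,\lambda^*)\ne0$. The solution $(\psi^*,\lambda^*)$ is \emph{$\tau$-limiting} if $(x^*,\psi^*,\lambda^*)$ is the pointwise limit of solutions $(x_k,\psi_k,\lambda_k)$ of \eqref{state}, \eqref{adj} such that $\psi_k(\tau'_k)=0$, where $(\tau'_k)$ is a subsequence of $\tau$.
\end{definition}

A co-state that vanishes at some time is a gradient of the payoff. More precisely, if $(x,\psi,\lambda)$ solves \eqref{state}, \eqref{adj} and $\psi(\theta)=0$, then
\begin{equation}\label{grad}
 \psi(T)=-\lambda\nabla_b\bar J^T(x(T);\theta)\qquad\forall T\in[0,\theta].
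\end{equation}
Indeed, every solution of $\dot\eta=\frac{\partial f}{\partial x}(x,u^*)\eta$ satisfies $\frac{d}{dt}(\psi\eta)=\lambda e^{-rt}\frac{\partial f_0}{\partial x}(x,u^*)\eta$. Integration over $[T,\theta]$ gives $-\psi(T)\eta(T)=\lambda\nabla_b\bar J^T(x(T);\theta)\,\eta(T)$, and $\eta(T)$ is arbitrary.

\section{The main result}\label{sec:main}

\begin{theorem}[Khlopin \cite{K}]\label{main}
Assume {\rm(A1)--(A4)}. Let $(x^*,u^*)$ be uniformly overtaking optimal for \eqref{problem} and satisfy \eqref{conv}. Let $\tau$ be any unboundedly increasing sequence of positive numbers.

Then \eqref{pmp} has a nontrivial $\tau$-limiting solution $(\psi^*,\lambda^*)$, $\lambda^*\in\{0,1\}$, with the following properties. The function $t\mapsto H(x^*(t),u^*(t),\psi^*(t),\lambda^*,t)$ agrees almost everywhere with a continuous function $H^*$, and for all $T\in\T$
\begin{subequations}
\begin{align}
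 \lim_{t\to\infty}H^*[t]&=0,\label{vanish}\\
 -H^*[T]&=\lambda^*r\lim_{n\to\infty}\bar J^T(x^*(T);\tau_n)
   =\lambda^*r\big(J_{**}-\bar J^0(b_*;T)\big)\notag\\
  &=\lambda^*r\int_T^\infty e^{-rt}f_0(x^*(t),u^*(t))\,dt,\label{michel}\\
 \psi^*(0)&\in\lambda^*\partial_Ll(b_*)+N_L^{\cC}(b_*),\label{trans}\\
 \psi^*(T)&\in\partial_L^{\lambda^*}(-\bar J^T)(x^*(T);\infty_\tau),\label{limx}\\
 (\psi^*(T),-H^*[T])&\in\partial_L^{\lambda^*}(-J^T)(x^*(T),0;\infty_\tau).\label{limxt}
\end{align}
\end{subequations}
If $\lambda^*=0$, then $\psi^*(0)\ne0$, the arcs of Definition~\ref{def:lim} satisfy $\|I(x_k(0);\tau'_k)\|\to\infty$, the function $H^*$ is identically zero, and $\psi^*(t)f(x^*(t),u^*(t))=0$ for almost all $t$.
\end{theorem}

The sign of $r$ plays no role. In the undiscounted case $r=0$, formula \eqref{michel} gives $H^*\equiv0$ for either value of $\lambda^*$.

\section{Auxiliary lemmas}\label{sec:lemmas}

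Adjoin to the state a scalar $w$, the payoff in current value. For $y=(x,w)\in\R^{m+1}$ we obtain the autonomous system
\begin{equation}\label{ext}
 \dot y=a(y,u),\qquad a(y,u)\triangleq\big(f(x,u),\ rw+f_0(x,u)\big).
\end{equation}
Its solutions satisfy
\begin{equation}\label{w}
 e^{-rt}w(t)=w(0)+J(x(0),u;t).
\end{equation}
Introduce a closed set and a point of it:
\[
 \cE\triangleq\{(b,w)\mid b\in\cC,\ w\ge l(b)-V_*\},\qquad y_*\triangleq(b_*,-J_{**}).
\]
By \eqref{w}, for every admissible control,
\begin{equation}\label{lower}
 y(0)\in\cE\quad\Longrightarrow\quad e^{-rt}w(t)\ge V(t)-V_*\quad\forall t\in\T .
\end{equation}

Let $\Phi_t(z)$ be the solution of \eqref{ext} generated by $u^*$ from $y(0)=z$, and write $y^*(t)=(x^*(t),w^*(t))\triangleq\Phi_t(y_*)$. By (A3) and the linearity in $w$, solutions extend to all of $\T$ from any initial time. Hence each $\Phi_t$ is a $C^1$ diffeomorphism of $\R^{m+1}$.

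The matrix $D\Phi_t(z)$ is the fundamental matrix of the linearized system, whose coefficient is
\[
 \frac{\partial a}{\partial y}=\begin{pmatrix}\partial f/\partial x&0\\ \partial f_0/\partial x&r\end{pmatrix}.
\]
Equation \eqref{adj} says exactly that $P(t)=(\psi(t),-\lambda e^{-rt})$ solves $-\dot P=P\,\partial a/\partial y$. Therefore every solution $(x,\psi,\lambda)$ of \eqref{state}, \eqref{adj} satisfies
\begin{equation}\label{cauchy}
 (\psi(t),-\lambda e^{-rt})=(\psi(0),-\lambda)\,[D\Phi_t(z)]^{-1},
\end{equation}
where $z$ is any point with first component $x(0)$.

Now set
\[
 G_n(b,w)\triangleq w+\bar J^0(b;\tau_n).
\]
By \eqref{w}, the last coordinate of $\Phi_{\tau_n}(z)$ is $e^{r\tau_n}G_n(z)$. By \eqref{conv}, $G_n(y_*)\to0$. The gradient $\nabla G_n(b,w)=(I(b;\tau_n),1)$ has norm at least one. Let $\Lambda$ be the set of all limits
\begin{equation}\label{Lambda}
 \lim_{k\to\infty}\frac{-\nabla G_{n_k}(z_k)}{\|\nabla G_{n_k}(z_k)\|},\qquad
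 \text{where } n_k\uparrow\infty,\quad z_k\to y_*,\quad G_{n_k}(z_k)\to0 .
\end{equation}
This subset of the unit sphere is closed by a diagonal argument, so it is compact.

\begin{lemma}\label{lem:pen}
Let $Q\subset\R^d$ be closed, $q_*\in Q$, and $Q_0\triangleq\{q\in Q\mid\|q-q_*\|\le1/2\}$. Let $Z:\R^d\to\R^{m+1}$ be a $C^1$ map such that
\begin{equation}\label{hyp}
 Z(q_*)=y_*,\qquad \liminf_{n\to\infty}\ \min_{q\in Q_0}G_n(Z(q))\ge0 .
\end{equation}
Then $p\,DZ(q_*)\in N_L^Q(q_*)$ for some $p\in\Lambda$.
\end{lemma}

\begin{proof}
Let $q_n$ minimize $G_n(Z(q))+\|q-q_*\|^2$ on the compact set $Q_0$, and put $z_n=Z(q_n)$. Comparison with $q_*$ gives
\[
 G_n(z_n)+\|q_n-q_*\|^2\le G_n(y_*)\to0 .
\]
Together with \eqref{hyp}, this forces $G_n(z_n)\to0$ and $q_n\to q_*$, whence $z_n\to y_*$. For large $n$ the point $q_n$ is thus a local minimizer on $Q$, and (N1) gives
\[
 -\nabla G_n(z_n)\,DZ(q_n)-2(q_n-q_*)^{\top}\in N_L^Q(q_n).
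\]
Divide by $\|\nabla G_n(z_n)\|\ge1$. Along a subsequence, the unit vectors $-\nabla G_n(z_n)/\|\nabla G_n(z_n)\|$ converge to some $p$, which lies in $\Lambda$. The claim follows from (N2).
\end{proof}

The second lemma provides the maps $Z$. For $t\in\T$ and $u\in U$, denote by
\[
 \xi(t,u)\triangleq[D\Phi_t(y_*)]^{-1}a(y^*(t),u)
\]
the velocity $a(y^*(t),u)$ carried back to time zero.

\begin{lemma}\label{lem:var}
Let $0=t_0\le t_1\le\dots\le t_N$ and $u_1,\dots,u_N\in U$. For the variable $q=(z,\sigma,\eps)\in\R^{m+1}\times\R^N\times\R^N$, put
\[
 Q\triangleq\cE\times\R^N\times[0,\infty)^N,\qquad q_*\triangleq\big(y_*,(1,\dots,1),0\big).
\]
There is a $C^1$ map $Z$ that satisfies \eqref{hyp} and has at $q_*$ the derivatives
\begin{equation}\label{der}
 \frac{\partial Z}{\partial z}=\mathrm{Id},\qquad
 \frac{\partial Z}{\partial\sigma_i}=\int_{t_{i-1}}^{t_i}\xi(t,u^*(t))\,dt,\qquad
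 \frac{\partial Z}{\partial\eps_i}=\xi(t_i,u_i).
\end{equation}
\end{lemma}

\begin{proof}
Start at $z$ and, for $i=1,\dots,N$ in turn, make two moves:
\begin{itemize}
\item follow $\dot y=\sigma_i\,a(y,u^*(t))$ from $t=t_{i-1}$ to $t=t_i$;
\item then follow the flow of the vector field $a(\cdot,u_i)$ for time $\eps_i$.
\end{itemize}
Let $Y(q)$ be the final point, and put $Z(q)\triangleq\Phi_{t_N}^{-1}(Y(q))$. By (A3) and the linearity in $w$, each move is defined for all real values of its parameter. It is $C^1$ jointly in that parameter and the starting point. Hence $Z$ is $C^1$.

To compute the derivatives, vary one argument and keep the others as in $q_*$. If only $z$ varies, then $Z=z$; in particular, $Z(q_*)=y_*$. If only $\sigma_i$ or $\eps_i$ varies, then $Z=\Phi_{t_i}^{-1}(y_i)$, where $y_i$ is the point reached after the $i$th pair of moves. At $q_*$ we have $y_i=y^*(t_i)$ and $\partial y_i/\partial\eps_i=a(y^*(t_i),u_i)$, which gives the third formula. Further, $\partial y_i/\partial\sigma_i=\eta(t_i)$, where
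\[
 \dot\eta=\frac{\partial a}{\partial y}(y^*,u^*)\,\eta+a(y^*,u^*),\qquad\eta(t_{i-1})=0 .
\]
Variation of constants gives the second formula.

It remains to prove the inequality in \eqref{hyp}. Let $q\in Q_0$, so that $z\in\cE$, $\sigma_i\ge1/2$ and $\eps_i\ge0$. The system \eqref{ext} is autonomous. The first move is therefore realized by applying the control $t\mapsto u^*(t_{i-1}+t/\sigma_i)$ for time $\sigma_i(t_i-t_{i-1})$, and the second by applying $u_i$ for time $\eps_i$. Join these $2N$ pieces and continue with $u^*(t_N+\cdot)$. The resulting control is admissible. It steers $z$ to $Y(q)=\Phi_{t_N}(Z(q))$ at time $t_N+s$, where
\[
 s=s(q)\triangleq\sum_{i=1}^N\big[(\sigma_i-1)(t_i-t_{i-1})+\eps_i\big].
\]
For $\tau_n\ge t_N$, the position at time $\tau_n+s$ is then $\Phi_{\tau_n}(Z(q))$, whose last coordinate is $e^{r\tau_n}G_n(Z(q))$. By \eqref{lower},
\[
 G_n(Z(q))\ge e^{rs}\big(V(\tau_n+s)-V_*\big).
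\]
Since $s$ is bounded on $Q_0$, the right-hand side tends to zero uniformly on $Q_0$ by \eqref{value}.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

\subsection{Choosing the multiplier}

For $t\in\T$ and $u\in U$, let $\Lambda(t,u)$ be the compact set of all $p\in\Lambda\cap N_L^{\cE}(y_*)$ such that
\[
 p\,\xi(t,u)\le0,\qquad \int_0^t p\,\xi(\theta,u^*(\theta))\,d\theta=0 .
\]
Take finitely many pairs $(t_i,u_i)$, ordered by time. Lemmas~\ref{lem:pen} and~\ref{lem:var} give $p\in\Lambda$ with
\[
 p\,DZ(q_*)\in N_L^Q(q_*)=N_L^{\cE}(y_*)\times\{0\}\times(-\infty,0]^N .
\]
By \eqref{der}, this $p$ belongs to every $\Lambda(t_i,u_i)$. Thus the sets $\Lambda(t,u)$ have the finite intersection property, and so they have a common point $p$. It satisfies
\begin{equation}\label{key}
\begin{gathered}
 p\in N_L^{\cE}(y_*),\qquad p\,\xi(t,u)\le0\quad\forall t\in\T,\ u\in U,\\
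 p\,\xi(t,u^*(t))=0\quad\text{for almost all }t\in\T .
\end{gathered}
\end{equation}

Write $p=(\psi_0,-\lambda^*)$. By \eqref{Lambda}, there are a subsequence $\tau'_k=\tau_{n_k}$, points $z_k=(b_k,w_k)\to(b_*,-J_{**})$ and numbers $\lambda_k>0$ such that
\begin{equation}\label{approx}
 \lambda_k\to\lambda^*,\qquad -\lambda_kI(b_k;\tau'_k)\to\psi_0,\qquad \bar J^0(b_k;\tau'_k)\to J_{**}.
\end{equation}
In particular, $\lambda^*\ge0$. If $\lambda^*>0$, divide $p$ and all $\lambda_k$ by $\lambda^*$; this preserves \eqref{key} and \eqref{approx}. We may therefore take $\lambda^*\in\{0,1\}$, and still $p\ne0$.

\subsection{The maximum principle and the Michel condition}

Let $\psi^*$ solve \eqref{adj} along $x^*$ with $\lambda=\lambda^*$ and $\psi^*(0)=\psi_0$. Define
\[
 H^*[t]\triangleq\lambda^*re^{-rt}w^*(t)=\lambda^*r\big(\bar J^0(b_*;t)-J_{**}\big),
\]
where the equality is \eqref{w}. This function is continuous, and by \eqref{conv} it satisfies \eqref{vanish} and \eqref{michel}. By \eqref{cauchy},
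\[
 p\,\xi(t,u)=(\psi^*(t),-\lambda^*e^{-rt})\,a(y^*(t),u)=H(x^*(t),u,\psi^*(t),\lambda^*,t)-H^*[t].
\]
So \eqref{key} says that the Hamiltonian is at most $H^*[t]$ for all $t$ and $u$, with equality at $u=u^*(t)$ for almost all $t$. This proves \eqref{max} and identifies $H^*$ with the Hamiltonian along the optimal process. The set $\cE$ is a translate of the set in (N3), so $p\in N_L^{\cE}(y_*)$ gives \eqref{trans}.

\subsection{The limiting conditions}

Put $x_k=x(b_k,u^*;\cdot)$. Let $\psi_k$ solve \eqref{adj} along $x_k$ with $\lambda=\lambda_k$ and $\psi_k(\tau'_k)=0$. By \eqref{grad} and \eqref{approx},
\[
 \psi_k(0)=-\lambda_kI(b_k;\tau'_k)\to\psi_0 .
\]
Fix $T\in\T$. Since $z_k\to y_*$ and $\Phi_T$ is a $C^1$ diffeomorphism, we have $x_k(T)\to x^*(T)$, and \eqref{cauchy} gives $\psi_k(T)\to\psi^*(T)$. Hence $(\psi^*,\lambda^*)$ is $\tau$-limiting.

For $\tau'_k\ge T$, the last relation in \eqref{approx} yields
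\[
 \bar J^T(x_k(T);\tau'_k)=\bar J^0(b_k;\tau'_k)-\bar J^0(b_k;T)\to J_{**}-\bar J^0(b_*;T).
\]
Using \eqref{grad} once more, we obtain
\begin{align*}
 \lambda_k\nabla_{(b,s)}(-J^T)(x_k(T),0;\tau'_k)
 &=\big(\psi_k(T),\ \lambda_kr\bar J^T(x_k(T);\tau'_k)\big)\\
 &\to\big(\psi^*(T),-H^*[T]\big).
\end{align*}
This is \eqref{limxt}, and its first component is \eqref{limx}.

Finally, let $\lambda^*=0$. Then $\psi^*(0)\ne0$ because $p\ne0$, and \eqref{approx} forces $\|I(x_k(0);\tau'_k)\|\to\infty$. Also $H^*\equiv0$ by its definition, so $\psi^*(t)f(x^*(t),u^*(t))=H^*[t]=0$ for almost all $t$. \qed

\begin{thebibliography}{99}

\bibitem{ATF} V.\,M. Alekseev, V.\,M. Tikhomirov, S.\,V. Fomin, \emph{Optimal Control}, Consultants Bureau, New York, 1987.

\bibitem{AK} S.\,M. Aseev, A.\,V. Kryazhimskii, The Pontryagin maximum principle and optimal economic growth problems, \emph{Proc. Steklov Inst. Math.} 257 (2007), 1--255.

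\bibitem{DO14} A.\,V. Dmitruk, N.\,P. Osmolovskii, On the proof of Pontryagin's maximum principle by means of needle variations, arXiv:1412.2363 (2014).

\bibitem{DO18} A.\,V. Dmitruk, N.\,P. Osmolovskii, Variations of the $v$-change of time in problems with state constraints, \emph{Trudy Inst. Mat. Mekh. UrO RAN} 24:1 (2018), 76--92.

\bibitem{DM} A.\,Ya. Dubovitskii, A.\,A. Milyutin, Extremum problems in the presence of restrictions, \emph{USSR Comput. Math. Math. Phys.} 5:3 (1965), 1--80.

\bibitem{Halkin} H. Halkin, Necessary conditions for optimal control problems with infinite horizons, \emph{Econometrica} 42 (1974), 267--272.

\bibitem{K13} D.\,V. Khlopin, Necessity of vanishing shadow price in infinite horizon control problems, \emph{J. Dyn. Control Syst.} 19 (2013), 519--552.

\bibitem{KOpt} D.\,V. Khlopin, Necessity of limiting co-state arc in Bolza-type infinite horizon problem, \emph{Optimization} 64 (2015), 2417--2440.

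\bibitem{K} D.\,V. Khlopin, On Hamiltonian as limiting gradient in infinite horizon problem, arXiv:1503.00161 (2015).

\bibitem{K16} D.\,V. Khlopin, On the Hamiltonian in infinite horizon control problems, \emph{Trudy Inst. Mat. Mekh. UrO RAN} 22:4 (2016), 295--310.

\bibitem{K17} D.\,V. Khlopin, On transversality condition for overtaking optimality in infinite horizon control problem, arXiv:1704.03053 (2017).

\bibitem{K19} D.\,V. Khlopin, Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions, arXiv:1910.12092 (2019).

\bibitem{LT} Yu.\,S. Ledyaev, J.\,S. Treiman, Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions, \emph{Russian Math. Surveys} 67 (2012), 345--373.

\bibitem{McShane} E.\,J. McShane, The Lagrange multiplier rule, \emph{Amer. Math. Monthly} 80 (1973), 922--925.

\bibitem{Michel} P. Michel, On the transversality condition in infinite horizon optimal problems, \emph{Econometrica} 50 (1982), 975--986.

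\bibitem{RW} R.\,T. Rockafellar, R.\,J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{Seierstad} A. Seierstad, Necessary conditions for nonsmooth, infinite-horizon, optimal control problems, \emph{J. Optim. Theory Appl.} 103 (1999), 201--229.

\end{thebibliography}

\end{document}
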